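\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage{cite}
\usepackage[margin=1.4in]{geometry}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{The $H$-property of Line Graphons: A Greedy Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphon has the $H$-property if, with probability tending to one, the nodes of a graph sampled from it can be covered by disjoint cycles, two-cycles being allowed. Belabbas, Chen and Ba\c{s}ar proved that a line graphon has this property when its concentration vector lies in the relative interior of the edge polytope of its skeleton graph. We give a short, self-contained proof of their theorem: match almost all the nodes greedily, then place each remaining node on an odd cycle through a few edges of the matching. The only probabilistic estimates needed are Chebyshev's inequality and the union bound. Under the same interior condition, the proof applies to every step-graphon whose skeleton graph is connected and has an odd cycle, so it also yields a later theorem of Belabbas and Chen. The same two steps recover a known borderline example in which the limiting probability is $1/2$.
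\end{abstract}

\section{Introduction}\label{sec:introduction}

Graphons arose as limits of dense graphs~\cite{LS}, and they also serve as models from which large random networks are drawn. In structural system theory, one wants to know whether such a network can be covered by disjoint cycles, since these covers govern structural stability~\cite{Bsparse} and the controllability of linear ensembles~\cite{Censemble}. The $H$-property, introduced in~\cite{BCBnec}, asks that a cover exist with probability tending to one.

For step-graphons with a connected skeleton graph, necessary conditions were found in~\cite{BCBnec}: the skeleton graph must have an odd cycle, and its edge polytope must contain the concentration vector. Belabbas, Chen and Ba\c{s}ar~\cite{BCBline} then showed that, for line graphons, membership in the relative interior of the polytope is sufficient. Their proof describes the polytope by alternating sums, applies the Erd\H{o}s-R\'enyi theorem on perfect matchings~\cite{ER} to each edge of the line in turn, and finishes with a distinction according to parity. Belabbas and Chen~\cite{BC} extended the theorem to all connected skeleton graphs with an odd cycle, by constructing an integer matrix that prescribes how many edges of the cover run between any two classes of nodes. Directed step-graphons were treated by Chen~\cite{Cham}, using the blow-up lemma, and by Belabbas~\cite{B26}, who describes the relevant polytope by Hall inequalities and uses a margin in these inequalities to find a perfect matching in a random bipartite graph. We also mention the studies of the boundary case~\cite{GC}, of convergence rates~\cite{GHC}, and of Hamilton cycles in inhomogeneous random graphs~\cite{GHP}.\footnote{We have not been able to consult~\cite{GHP}, and make no comparison with its proofs.}

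In this paper, we prove the theorem of~\cite{BCBline}, and with it that of~\cite{BC}, without any theorem on perfect matchings. We ask only for a matching that leaves some nodes of {\em every} class uncovered. The greedy algorithm finds one, because it always has many partners to choose from. So few nodes are left over that each can be given its own supply of matching edges, with which it makes many independent attempts to close an odd cycle. Each hypothesis is used once: the interior condition provides many matching edges of every type, and the odd cycle provides a route for the attempts. There is no need for Hall's theorem, for the facets or the dimension of the polytope, or for an exact solution in integers, and parity plays no role.

The results are known, and our contribution is the proof. Its ingredients are standard. Exposing the edges in two rounds is a classical device~\cite{JLR}. Almost perfect matchings in block models were obtained by sequential algorithms in~\cite{SJM}. The second step is an elementary instance of the absorbing method~\cite{K,RRS}, and the odd alternating cycles it uses are Edmonds' blossoms~\cite{E}.

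Sections~\ref{sec:Hproperty} and~\ref{sec:objects} collect the definitions and state the theorem. Section~\ref{sec:proof} contains the proof, followed by the borderline example of~\cite{BCBline}. Section~\ref{sec:conclusions} concludes.

\section{The $H$-property}\label{sec:Hproperty}

A {\em graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$.
\vspace{.2cm}

\noindent
{\bf Sampling procedure:} A random graph $G_n\sim W$ on a set $V$ of $n$ nodes is drawn in two stages:
\begin{enumerate}
\item Each node $v$ receives a {\em coordinate} $y_v$, uniform on $[0,1]$ and independent of the others.
\item Given the coordinates, each pair $(v,v')$ of distinct nodes becomes an undirected edge with probability $W(y_v,y_{v'})$, independently of the other pairs.
\end{enumerate}

\noindent
{\bf $H$-property:} Let $\vec G_n$ be the digraph that contains both orientations of every edge of $G_n$. A {\em Hamiltonian decomposition} of $\vec G_n$ is a family of node-disjoint directed cycles covering $V$. Note that a single edge of $G_n$ gives a two-cycle of $\vec G_n$.

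\begin{definition}[$H$-property~\cite{BCBnec}]
A graphon $W$ has the {\bf $H$-property} if, for $G_n\sim W$, the probability that $\vec G_n$ has a Hamiltonian decomposition tends to $1$ as $n\to\infty$.
\end{definition}

\section{Step-graphons and associated objects}\label{sec:objects}

\subsection{Step-graphons}

\begin{definition}[Step-graphon]
A graphon $W$ is a {\bf step-graphon} with partition $0=\sigma_0<\cdots<\sigma_q=1$ if, for all $1\le i,j\le q$, it takes a single value $w_{ij}$ on $[\sigma_{i-1},\sigma_i)\times[\sigma_{j-1},\sigma_j)$.
\end{definition}

The {\em class} $V_i$ consists of the nodes of $G_n$ with coordinate in $[\sigma_{i-1},\sigma_i)$. We set $n_i:=|V_i|$, and write $\pi(v)=u_i$ when $v\in V_i$.

\subsection{Concentration vectors and skeleton graphs}

\begin{definition}[Concentration vector, skeleton graph, edge polytope~\cite{BCBnec,OH}]
The {\bf concentration vector} $x^*\in\R^q$ has entries $x^*_i:=\sigma_i-\sigma_{i-1}$. The {\bf skeleton graph} $S=(U,F)$ has nodes $u_1,\ldots,u_q$, and has the edge $(u_i,u_j)$ exactly when $w_{ij}>0$; for $i=j$, this edge is a self-loop. For $f=(u_i,u_j)\in F$, let $z_f:=\frac12(e_i+e_j)$, where $e_1,\ldots,e_q$ is the standard basis of $\R^q$. The {\bf edge polytope} is
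$$\cX(S):=\conv\{z_f\mid f\in F\}.$$
\end{definition}

We say that a pair $(v,v')$ of distinct nodes {\em lies over} $f\in F$ if $(\pi(v),\pi(v'))=f$ as unordered pairs. Such a pair contains exactly $2z_{if}$ nodes of $V_i$, where $z_{if}$ is the $i$th entry of $z_f$.

A {\em line graphon} is a step-graphon whose skeleton graph is the path $u_1\cdots u_q$ together with a self-loop at $u_q$.

\subsection{Conditions for the $H$-property}

We keep the labels of~\cite{BCBline} for the two sufficient conditions.

\vspace{.2cm}
\noindent{\bf Condition 1:} $S$ contains a cycle of odd length, a self-loop having length one.

\vspace{.2cm}
\noindent{\bf Condition 2B:} $x^*$ is a relative interior point of $\cX(S)$.
\vspace{.2cm}

The first assertion below is the Main Theorem of~\cite{BC}. The second is Proposition~1 of~\cite{BCBline}; it follows from the first because the skeleton graph of a line graphon is connected and has a self-loop.

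\begin{theorem}\label{thm:main}
A step-graphon with a connected skeleton graph has the $H$-property if it satisfies Conditions~1 and~2B. In particular, every line graphon satisfying Condition~2B has the $H$-property.
\end{theorem}

\section{The $H$-property from a greedy matching}\label{sec:proof}

Throughout this section, $S$ is connected and satisfies Condition~1.

\subsection{On two rounds of random edges}\label{ssec:rounds}

In this subsection the coordinates, and hence the classes, are fixed. Let $p$ be half of the smallest positive $w_{ij}$. Let $G'$ and $G''$ be independent random graphs on $V$, in each of which every pair lying over an edge of $S$ is present independently with probability $p$. Such a pair belongs to $G'\cup G''$ with probability at most $2p$, so we may couple the graphs so that
$$G'\cup G''\subseteq G_n.$$
We use $G'$ to find a {\em matching}, i.e., a set of node-disjoint edges, and $G''$ to cover the nodes that the matching misses.

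\begin{lemma}\label{lem:greedy}
Let $d\ge1$ and $m_f\ge0$, for $f\in F$, be integers such that
\begin{equation}\label{eq:slack}
\sum_{f\in F}2m_fz_{if}\le n_i-d,\qquad i=1,\ldots,q.
\end{equation}
With probability at least $1-n(1-p)^d$, the graph $G'$ contains a matching with exactly $m_f$ edges over each $f\in F$.
\end{lemma}

\begin{proof}
By~\eqref{eq:slack}, even the completed matching would leave $d$ nodes of each class unmatched. We choose its edges one at a time. To add an edge over $(u_i,u_j)$, take an unmatched node $v\in V_i$ and $d$ other unmatched nodes of $V_j$. Reveal which of these $d$ nodes are adjacent to $v$ in $G'$, and match $v$ to one that is; if there is none, stop. Every pair revealed at an earlier step contains a node that is now matched, so the $d$ pairs are new. Each step thus fails with conditional probability $(1-p)^d$, and there are at most $n$ steps.
\end{proof}

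\begin{lemma}\label{lem:absorb}
Let $\ell,k\ge1$ be integers. Condition on $G'$, and suppose that it contains a matching $M$ that misses at most $\ell$ nodes and has at least $q\ell k$ edges over each $f\in F$. Then $\vec G_n$ has a Hamiltonian decomposition with probability at least $1-\ell(1-p^{q+1})^k$.
\end{lemma}

\begin{proof}
Every node of $S$ lies on a closed walk of length $2q+1$. Indeed, take a shortest path to an odd cycle, go around the cycle, and return. This walk has odd length less than $2q$, and we lengthen it by going back and forth along one of its edges.

For each unmatched node $v$, fix such a walk $\pi(v)\,s_1\cdots s_{2q}\,\pi(v)$. Reserve for $v$ a total of $k$ lists, each consisting of $q$ edges of $M$,
$$(a_1,a_2),\ (a_3,a_4),\ \ldots,\ (a_{2q-1},a_{2q}),\qquad\text{with }\pi(a_t)=s_t\text{ for all }t.$$
At most $q\ell k$ edges are reserved altogether, so we can do this without using any edge of $M$ twice. Call a list {\em successful} if the $q+1$ pairs
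$$(v,a_1),\ (a_2,a_3),\ \ldots,\ (a_{2q},v)$$
are edges of $G''$. In that case, $v\,a_1\cdots a_{2q}\,v$ is a cycle of $\vec G_n$; see Fig.~\ref{fig:absorb}.

These pairs lie over edges of $S$, and different lists involve different pairs. Hence the lists are successful independently, each with probability $p^{q+1}$. With probability at least $1-\ell(1-p^{q+1})^k$, every unmatched node therefore has a successful list. Take one resulting cycle for each unmatched node, and turn every edge of $M$ that is not on these cycles into a two-cycle. This is a Hamiltonian decomposition.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=6.5mm}]
\node (v) at (0,1.5) {$v$};
\node (a3) at (0,-0.5) {$a_3$};
\node (a1) at (3.5,2) {$a_1$};
\node (a2) at (3.5,0.75) {$a_2$};
\node (a4) at (3.5,-0.5) {$a_4$};
\draw[very thick] (a1)--(a2);
\draw[very thick] (a3)--(a4);
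\draw[dashed] (v)--(a1);
\draw[dashed] (a2)--(a3);
\draw[dashed] (a4)--(v);
\node[draw=none] at (0,-1.3) {$V_1$};
\node[draw=none] at (3.5,-1.3) {$V_2$};
\end{tikzpicture}
\caption{A successful list for a line graphon with $q=2$, along the walk $u_1u_2u_2u_1u_2u_1$. Solid edges belong to $M$ and dashed edges to $G''$. One five-cycle replaces two two-cycles and covers $v$ as well.}
\label{fig:absorb}
\end{figure}

\subsection{Line graphons and general step-graphons}

It remains to choose the numbers $m_f$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Condition~2B, the segment from the average of the $z_f$ to $x^*$ can be prolonged beyond $x^*$ within $\cX(S)$. Consequently,
$$x^*=\sum_{f\in F}\alpha_fz_f,\qquad\text{with}\quad\sum_{f\in F}\alpha_f=1\quad\text{and all }\alpha_f>0.$$
For $n$ large, set
$$d:=\lceil n^{2/3}\rceil,\qquad k:=\lceil n^{1/4}\rceil,\qquad m_f:=\lfloor n\alpha_f/2\rfloor-2d.$$
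Each $n_i$ is binomial with mean $nx_i^*$ and variance at most $n$. By Chebyshev's inequality, $n_i\ge nx_i^*-d$ for all $i$, except with probability at most $qn/d^2\to0$. Fix coordinates for which these inequalities hold. Since each $u_i$ is incident to an edge, $\sum_f 2z_{if}\ge1$, and so
$$\sum_{f\in F}2m_fz_{if}\le nx_i^*-2d\le n_i-d.$$
Thus Lemma~\ref{lem:greedy} applies. The matching it provides misses $n-2\sum_fm_f\le\ell:=6d|F|$ nodes. Moreover, $q\ell k=O(n^{11/12})$, whereas every $m_f$ grows linearly in $n$. Thus Lemma~\ref{lem:absorb} applies as well. The probability that $\vec G_n$ has no Hamiltonian decomposition is at most
\begin{equation}\label{eq:failure}
n(1-p)^d+\ell(1-p^{q+1})^k,
\end{equation}
which does not depend on the chosen coordinates and tends to $0$.
\end{proof}

\subsection{A borderline case}

The two lemmas also settle the example in~\cite[Proposition~2]{BCBline}, a line graphon for which $x^*=(\frac12,\frac12)$ is an endpoint of the segment $\cX(S)$.

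\begin{proposition}
Let $W$ equal $0$ on $[0,\frac12)^2$ and a constant $w\in(0,1]$ elsewhere, and let $G_n\sim W$. The probability that $\vec G_n$ has a Hamiltonian decomposition tends to $1/2$.
\end{proposition}

\begin{proof}
Let $D:=n_2-n_1$. By the central limit theorem, the events $D<0$ and $n^{1/3}\le D\le n/2$ each have probability tending to $1/2$.

In a Hamiltonian decomposition, the nodes of $V_1$ have distinct successors, all in $V_2$. So there is none if $D<0$.

If $n^{1/3}\le D\le n/2$, then $n_1\ge n/4$. Set $d=k:=\lceil n^{1/8}\rceil$, and ask for $n_1-d$ edges over $(u_1,u_2)$ and $\lfloor D/2\rfloor$ edges over the self-loop. These numbers satisfy~\eqref{eq:slack} and leave at most $\ell:=2d+1$ nodes unmatched. For large $n$, both exceed $q\ell k=O(n^{1/4})$. By Lemmas~\ref{lem:greedy} and~\ref{lem:absorb}, the conditional probability that there is no Hamiltonian decomposition is at most~\eqref{eq:failure}, which again tends to $0$.
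\end{proof}

\section{Conclusions}\label{sec:conclusions}

For line graphons, and more generally for step-graphons with a connected skeleton graph that has an odd cycle, we have derived the $H$-property from Condition~2B by a greedy matching followed by independent trials. The decomposition obtained consists of two-cycles and $O(n^{2/3})$ cycles of length $2q+1$. We have not sought the best rate of convergence, for which see~\cite{GHC}. Since the argument relies on two-cycles, it does not replace those of~\cite{Cham,B26} for directed step-graphons.

\begin{thebibliography}{99}

\bibitem{Bsparse}
M.-A. Belabbas, \emph{Sparse stable systems}, Systems \& Control Letters \textbf{62} (2013), 981--987.

\bibitem{B26}
M.-A. Belabbas, \emph{Structural stability of systems and cycle covers in random graphs}, arXiv:2610.01607, 2026.

\bibitem{BC}
M.-A. Belabbas and X. Chen, \emph{Geometric characterization of the $H$-property for step-graphons}, arXiv:2206.00232, 2022.

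\bibitem{BCBnec}
M.-A. Belabbas, X. Chen, and T. Ba\c{s}ar, \emph{On the $H$-property for step-graphons and edge polytopes}, IEEE Control Systems Letters \textbf{6} (2022), 1766--1771.

\bibitem{BCBline}
M.-A. Belabbas, X. Chen, and T. Ba\c{s}ar, \emph{The $H$-property of line graphons}, arXiv:2201.12985, 2022.

\bibitem{Censemble}
X. Chen, \emph{Sparse linear ensemble systems and structural controllability}, IEEE Transactions on Automatic Control, published online 2021.

\bibitem{Cham}
X. Chen, \emph{Hamiltonicity of step-graphon}, arXiv:2510.02074, 2025.

\bibitem{E}
J. Edmonds, \emph{Paths, trees, and flowers}, Canadian Journal of Mathematics \textbf{17} (1965), 449--467.

\bibitem{ER}
P. Erd\H{o}s and A. R\'enyi, \emph{On random matrices}, Publ. Math. Inst. Hungar. Acad. Sci. \textbf{8} (1964), 455--461.

\bibitem{GC}
W. Gao and X. Chen, \emph{On the $H$-property for step-graphons: The residual case}, arXiv:2502.14853, 2025.

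\bibitem{GHC}
W. Gao, H. Hu, and X. Chen, \emph{Convergence rate of $H$-property for step-graphons}, arXiv:2604.05138, 2026.

\bibitem{GHP}
F. Garbe, J. Hladk\'y, and S. Piga, \emph{Hamiltonicity of inhomogeneous random graphs}, arXiv:2604.00899, 2026.

\bibitem{JLR}
S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs}, Wiley, 2000.

\bibitem{K}
M. Krivelevich, \emph{Triangle factors in random graphs}, Combinatorics, Probability and Computing \textbf{6} (1997), 337--347.

\bibitem{LS}
L. Lov\'asz and B. Szegedy, \emph{Limits of dense graph sequences}, Journal of Combinatorial Theory, Series B \textbf{96} (2006), 933--957.

\bibitem{OH}
H. Ohsugi and T. Hibi, \emph{Normal polytopes arising from finite graphs}, Journal of Algebra \textbf{207} (1998), 409--426.

\bibitem{RRS}
V. R\"odl, A. Ruci\'nski, and E. Szemer\'edi, \emph{A Dirac-type theorem for 3-uniform hypergraphs}, Combinatorics, Probability and Computing \textbf{15} (2006), 229--251.

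\bibitem{SJM}
N. Soprano-Loto, M. Jonckheere, and P. Moyal, \emph{Online matching for the multiclass stochastic block model}, arXiv:2303.15374, 2023.

\end{thebibliography}
\end{document}
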